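# A Sharp Conditioning Threshold for the Convergence of Discounted Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods, as usually implemented, discount the rewards but not the distribution of visited states. This update is known not to be a gradient, and it has been open whether it must converge when the policy is not tabular. We settle the question using the geometric approach that Brandfonbrener and Bruna (2020) developed for TD learning. First, for every discount factor, we give a six-state problem with a linear softmax policy on which the sampled algorithm almost surely fails to converge, from every initialization. Then we consider fully expressive policies whose tangent kernel has condition number at most $\kappa$. We prove that the discounted return converges in every problem of horizon $H$ when
$$\kappa\le\left(\frac{1+\gamma^{(H-1)/2}}{1-\gamma^{(H-1)/2}}\right)^2 .$$
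Finally, we show that this threshold is exact for every $\gamma$ and $H$. Above it there are attracting cycles of suboptimal policies, even though every softmax policy is representable and the critic is exact.

## 1 Introduction

The gradient of the discounted return weights the action at time $t$ by $\gamma^t$. Standard policy gradient implementations leave this factor out (Thomas, 2014). Nota and Thomas (2020) proved that the resulting update is in general not the gradient of any function. They asked whether it at least converges to a reasonable policy, and showed that its limit can be the worst one. Whether there has to be a limit at all has, to our knowledge, remained open.

Existing guarantees either keep the policy tabular (Laroche and Tachet des Combes, 2021), send $\gamma$ to one (Nota, 2022), or allow an error that does not vanish (Baxter and Bartlett, 2001). We study the unmodified update at a fixed discount factor.

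Our starting point is an idea from value estimation. Brandfonbrener and Bruna (2020) view nonlinear TD learning as a convergent tabular vector field passed through the tangent kernel of the approximator. Convergence survives if the kernel is well conditioned relative to the field's departure from a gradient. Otherwise a spiral-shaped approximator can exploit that departure. We apply this idea to policy optimization and make its two sides meet:

1. We show that for every $\gamma\in(0,1)$ the sampled algorithm with a linear policy can cycle almost surely, whatever the initialization.
2. We prove convergence whenever the condition number of the kernel is below an explicit function $\kappa^*(\gamma,H)$.
3. We construct an attracting cycle for every condition number above $\kappa^*(\gamma,H)$.

The last two results determine exactly how far the tangent kernel can depart from the tabular one before the guarantee of convergence is lost.

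## 2 Setup

### 2.1 The update and its ODE

Consider a finite episodic MDP with non-terminal states $\mathcal S$, actions $\mathcal A$ and rewards $r(s,a)$. It has *horizon* $H$ if every episode ends after at most $H$ actions under every policy. We assume that every state is reachable. Throughout,
$$\gamma\in(0,1),\qquad H\ge2,\qquad \rho:=\gamma^{H-1},\qquad N:=|\mathcal S||\mathcal A| .$$

Logits $z\in\mathbb R^N$ define the policy $\pi(a|s)\propto e^{z(s,a)}$. Its discounted return is $J_\gamma(z)=\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t)$, and $J_1$ is its undiscounted return. Let $A^\pi$ be the $\gamma$-discounted advantage function, and let
$$\mu(s)=\sum_t\Pr(s_t=s),\qquad \mu_\gamma(s)=\sum_t\gamma^t\Pr(s_t=s).$$

An approximator is a smooth map $z=f(\theta)$ with Jacobian $\nabla f(\theta)\in\mathbb R^{N\times d}$. After sampling an episode from the current policy, the usual algorithm sets
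$$\theta_{k+1}=\theta_k+\alpha_k\sum_t\nabla_\theta\log\pi(a_t|s_t)\sum_{u\ge t}\gamma^{u-t}r(s_u,a_u).\tag{1}$$
The step sizes are always positive and deterministic, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

Define the tabular field and the tangent kernel by
$$G(z)_{s,a}=\mu(s)\,\pi(a|s)\,A^\pi(s,a),\qquad K(\theta)=\nabla f(\theta)\nabla f(\theta)^\top .$$
The expected dynamics of (1) are then
$$\dot\theta=\nabla f(\theta)^\top G(f(\theta)),\qquad\text{so that}\qquad \dot z=K(\theta)\,G(z).\tag{2}$$
Using a baseline or an exact critic gives the same ODE.

By the policy gradient theorem (Sutton et al., 1999), $\nabla J_\gamma$ has the same formula as $G$ with $\mu_\gamma$ in place of $\mu$. Hence
$$\nabla J_\gamma(z)=D(z)\,G(z),\qquad D(z)\text{ diagonal with entries }\mu_\gamma(s)/\mu(s)\in[\rho,1].\tag{3}$$
Both $J_\gamma$ and $G$ are polynomials in $\pi$. As functions of $z$ they are therefore bounded, with bounded derivatives of each order.

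### 2.2 Convergence for tabular policies and undiscounted problems

Combining (2) and (3) gives
$$\frac{dJ_\gamma}{dt}=\langle DG,\,KG\rangle.\tag{4}$$
This identity explains the two regimes in which convergence is understood. For tabular policies $K=I$, and without discounting $D=I$. In either case (4) is nonnegative. In general the two matrices may turn $G$ in opposite directions, and the return may decrease. A temporary decrease does not rule out convergence, so the question is whether it can recur forever.

## 3 Cycles with linear policies

Our first result is that it can, even in a very small problem. The idea is to let two parameters act in either order, so that each one discounts a different reward.

Put $\beta=(1+\gamma)/2$. The actions are $\pm1$. An episode starts in $s_1$ or $s_2$ with equal probability. Action $a$ in $s_i$ pays nothing and leads to a state $s_{i,a}$. A second action $a'$ ends the episode. It pays $aa'$ in $s_{1,a}$ and $-\beta aa'$ in $s_{2,a}$.

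The logits are linear in $\theta\in\mathbb R^2$:
$$z(s,a)=a\theta_1\ \text{ for } s\in\{s_1,s_{2,\pm1}\},\qquad z(s,a)=a\theta_2\ \text{ for } s\in\{s_2,s_{1,\pm1}\}.$$

**Theorem 1.** *For every $\gamma\in(0,1)$, the following hold in this MDP.*

*(a) Every solution of (2) with $\theta(0)\neq0$ is a nonconstant periodic orbit. Along it, $J_\gamma$ and $J_1$ change sign and have time average zero.*

*(b) For every $\theta_0$, including $0$, the set of limit points of the iterates (1) is almost surely one entire orbit of this kind. In particular, the policy and both returns almost surely fail to converge.*

The proof is in Appendix A. The ODE turns out to be gradient play in a game of matching pennies, although there is only one agent. Its average return equals that of the uniformly random policy.

**Remark 1.** Here $\nabla f^\top\nabla f=6I$, so all nonzero eigenvalues of the kernel are equal. Good conditioning on the range of the kernel is therefore not enough. The next section asks for full rank.

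## 4 Trading off conditioning against discounting

We now ask how far the tabular guarantee extends. As in Brandfonbrener and Bruna (2020), we measure the approximator by the condition number of its kernel. The role of their reversibility coefficient is played by $\rho$.

**Definition 1 ($\kappa$-conditioned).** A smooth map $f$ with bounded first and second derivatives is *$\kappa$-conditioned* if $\lambda:=\inf_\theta\lambda_{\min}(K(\theta))>0$ and $\lambda_{\max}(K(\theta))\le\kappa\,\lambda_{\min}(K(\theta))$ for all $\theta$.

**Definition 2 (Tie-free).** An MDP is *tie-free* if deterministic policies that induce different distributions over episodes have different values of $J_\gamma$.

Two such policies have different discounted occupancy measures, and $J_\gamma$ is the inner product of that measure with $r$. So almost every reward vector makes a given MDP tie-free.

The threshold is
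$$\kappa^*=\kappa^*(\gamma,H):=\left(\frac{1+\sqrt\rho}{1-\sqrt\rho}\right)^2 .$$

**Theorem 2.** *Let the MDP have horizon $H$ and let $f$ be $\kappa$-conditioned. The following hold for every initialization.*

*(a) If $\kappa\le\kappa^*$, then along (2)*
$$\frac{dJ_\gamma}{dt}\ge\delta\rho\lambda\|G\|^2,\qquad \delta:=\frac{4\sqrt{\rho\kappa}-(1-\rho)(\kappa-1)}{(1+\rho)(1+\kappa)}\ge0 .$$
*Hence $J_\gamma$ converges.*

*(b) If $\kappa<\kappa^*$, then $J_\gamma$ converges and $G\to0$, both along (2) and almost surely along (1). If the MDP is also tie-free, the distribution over episodes converges to that of a deterministic policy.*

The proof, in Appendix B, uses the classical bound on the angle through which a positive definite matrix can turn a vector. At $\kappa=\kappa^*$, the angles available to $D$ and $K$ sum to a right angle. The theorem does not claim that the limit is optimal.

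## 5 A matching non-convergent example

Theorem 2 relies on one Lyapunov function, and a better one might seem to allow a larger condition number. For example, the advantage of a final action never changes sign when there are two actions, which appears to obstruct cycles. Our main result is that no improvement is possible.

**Theorem 3.** *Let $\kappa>\kappa^*(\gamma,H)$. There are a tie-free, two-action MDP of horizon $H$, a surjective $\kappa$-conditioned map $f:\mathbb R^{N+1}\to\mathbb R^N$, and a closed curve $Z$ in logit space with the following properties.*

*(a) On $Z$, each of $J_\gamma$ and $J_1$ is nonconstant and below two thirds of its optimal value.*

*(b) From a nonempty open set of initializations, the set of limit points of the logits under (2) is all of $Z$.*

*(c) For every $\epsilon>0$, the same holds for (1) with probability at least $1-\epsilon$, from a nonempty open set of initializations, provided $\sum\alpha_k^2$ is small enough.*

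**Corollary 1.** *The discounted return converges along every solution of (2), for every MDP of horizon $H$ and every $\kappa$-conditioned approximator, if and only if $\kappa\le\kappa^*(\gamma,H)$.*

For $\gamma=0.99$ the threshold is about $16.8$ at $H=100$ and about $1.03$ at $H=1000$. It tends to $1$ as $H$ grows, so no condition number above $1$ is safe for all horizons.

The proof of Theorem 3, in Appendix C, treats the environment and the approximator separately. Define
$$c(\kappa)=\frac{2\sqrt\kappa}{1+\kappa}.$$
This function is strictly decreasing for $\kappa\ge1$, and $c(\kappa^*)=\frac{1-\rho}{1+\rho}$. Call a smooth closed curve $Z$ a *$c$-loop* if, at each of its points,
$$\langle Z',G(Z)\rangle>c\,\|Z'\|\,\|G(Z)\|.$$
A gradient field has no $c$-loop with $c\ge0$.

**Lemma 1.** *For every $0<c<\frac{1-\rho}{1+\rho}$, some tie-free, two-action MDP of horizon $H$ has a $c$-loop satisfying Theorem 3(a).*

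The loop improves final actions in one part of the MDP while it worsens first actions in another. The two changes cancel in $J_\gamma$. They do not cancel in $G$, which overweights final actions by $1/\rho$. The improvements are later undone while the relevant states are almost never visited.

**Lemma 2.** *Let $\kappa>1$ and let $Z$ be a $c(\kappa)$-loop in any MDP. Then some surjective $\kappa$-conditioned $f:\mathbb R^{N+1}\to\mathbb R^N$ satisfies Theorem 3(b) and (c).*

The approximator is a table plus one parameter that moves along a helix, with a small correction that makes the orbit attracting.

### 5.1 Extension to partially discounted states

One could compromise by multiplying the $t$-th term of (1) by $\tilde\gamma^{\,t}$, where $\gamma<\tilde\gamma\le1$. Theorems 2 and 3 then hold with $\rho=(\gamma/\tilde\gamma)^{H-1}$. Indeed, (3) holds with this $\rho$, and so does the field (6) in Appendix C once a common factor $\tilde\gamma^{H-1}$ is removed. For $\kappa>1$, convergence is therefore guaranteed exactly when
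$$\frac{\tilde\gamma}{\gamma}\le\left(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right)^{2/(H-1)} .$$

## 6 Related work

### 6.1 Connections to work on the missing discount factor

Thomas (2014) identified the bias in natural actor-critic methods, and Nota and Thomas (2020) is the closest work to ours. Their pessimal example converges in policy, whereas our examples have no limit.

Laroche and Tachet des Combes (2021) prove tabular convergence for general state weightings. Baxter and Bartlett (2001), Guo et al. (2022) and Wang et al. (2025) bound the effect of discounting or of the distribution mismatch. Bounds of this kind leave a residual error and do not exclude cycles. Nota (2022) obtains convergence by increasing $\gamma$ during training, and Che et al. (2023) correct the state weighting. Our results concern the uncorrected update at fixed $\gamma$.

### 6.2 Connections to work on nonlinear TD learning

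The tradeoff in Section 4 is modeled on Theorem 3 of Brandfonbrener and Bruna (2020). Lemma 2 descends from the spiral of Tsitsiklis and Van Roy (1997) and its generalization by Brandfonbrener and Bruna. Those divergent examples have singular kernels, while ours has full rank and matches the sufficient condition.

The matrix inequality behind Theorem 2 is classical (Strang, 1962; Gustafson, 1968). The new step is to show that its worst case can be sustained around a closed curve in an MDP.

### 6.3 Other sources of cycles

Gradient play is known to cycle in zero-sum games (Singh et al., 2000). The conserved quantity in Appendix A is of the type used by Vlatakis-Gkaragkounis et al. (2019). Our argument that noise avoids the equilibrium is in the spirit of Pemantle (1990).

Approximate policy iteration can also oscillate (Bertsekas and Tsitsiklis, 1996; Wagner, 2011). There the cause is an approximate value function combined with greedy improvement. Our examples use exact values and arbitrarily small steps.

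## 7 Discussion

We have shown that the usual discounted policy gradient need not converge, at any discount factor and with either linear or fully expressive policies. For fully expressive policies we found the exact condition number at which the guarantee is lost.

The threshold is a worst-case statement. The approximator in Theorem 3 is built for the purpose, and the number of states in our construction grows as $\kappa$ approaches $\kappa^*$. We do not know whether a constant full-rank kernel, as in the lazy training regime, allows a larger threshold. Another open direction is to find the analogous threshold for continuing tasks, where a mixing time would replace the horizon.

## Appendix A. Cycles with linear policies

### A.1 Proof of Theorem 1(a)

An action $a$ governed by $\theta_i$ has mean $m_i=\tanh\theta_i$ and score $a-m_i$. In (1), the score of the first action is multiplied by $\gamma$ times the final reward. The score of the second action is multiplied by the reward itself. Averaging over the two starting states gives
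$$\dot\theta_1=-b_1(1-m_1^2)\,m_2,\qquad \dot\theta_2=b_2(1-m_2^2)\,m_1,$$
where $b_1=(\beta-\gamma)/2>0$ and $b_2=(1-\gamma\beta)/2>0$. The returns are $J_1=\frac{1-\beta}{2}m_1m_2$ and $J_\gamma=\gamma J_1$.

It follows that
$$\frac{d}{dt}\sinh^2\theta_1=-2b_1m_1m_2,\qquad \frac{d}{dt}\sinh^2\theta_2=2b_2m_1m_2 .$$
So $L(\theta)=b_2\sinh^2\theta_1+b_1\sinh^2\theta_2$ is conserved. Each positive level set is an ellipse in the coordinates $\sinh\theta_i$ and contains no equilibrium, so it is a periodic orbit.

The orbit meets all four open quadrants, so $m_1m_2$ changes sign. Its time average is zero because it is proportional to the derivative of a periodic function. ∎

### A.2 Proof of Theorem 1(b)

In this proof $c$ and $C$ denote positive constants that depend only on $\gamma$ and $\sup_k\alpha_k$. Write $\theta_{k+1}=\theta_k+\alpha_kX_k$, where $\|X_k\|\le3$. Let $L_k=L(\theta_k)$, and let $\mathcal F_k$ be the history up to $\theta_k$.

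*The conserved quantity converges.* The Hessian of $L$ is $\mathrm{diag}(2b_2\cosh2\theta_1,\,2b_1\cosh2\theta_2)$. By Taylor's theorem,
$$L_{k+1}=L_k+\alpha_k\langle\nabla L(\theta_k),X_k\rangle+e_k,\qquad c\alpha_k^2\|X_k\|^2\le e_k\le C\alpha_k^2(1+L_k).\tag{5}$$
The middle term has conditional mean zero, because the ODE conserves $L$. Thus $(1+L_k)/\prod_{j<k}(1+C\alpha_j^2)$ is a nonnegative supermartingale. So $L_k$ converges almost surely to a finite limit $L_\infty$, and the iterates are almost surely bounded.

*The limit is positive.* Let $B_n$ be the event that $L_\infty=0$ and $\|\theta_k\|\le1$ for all $k\ge n$. Condition on $\mathcal F_n$, and assume $\|\theta_n\|\le1$, since otherwise $B_n$ is impossible. Define
$$\tau=\inf\{k\ge n:\|\theta_k\|>1\},\qquad U_k=L_{k\wedge\tau},\qquad R=\sum_{k\ge n}\alpha_k^2>0 .$$

For $n\le k<\tau$, the update from the second action gives $\|X_k\|\ge\beta(1-\tanh1)$. Hence $c\alpha_k^2\le e_k\le C\alpha_k^2$. We also have $\|\nabla L(\theta_k)\|^2\le CL_k$.

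By (5), $\mathbb EU_k\le L_n+CR$. The martingale part of $U$ therefore has second moment at most $CR(L_n+R)$, which gives
$$\mathbb EU_\infty^2\le C(L_n+R)^2 .$$

Suppose that $\Pr(B_n\mid\mathcal F_n)\ge\frac12$. Then $\tau=\infty$ with probability at least $\frac12$, so $\mathbb EU_\infty\ge L_n+cR$. By Cauchy–Schwarz,
$$\Pr(U_\infty>0\mid\mathcal F_n)\ge\frac{(\mathbb EU_\infty)^2}{\mathbb EU_\infty^2}\ge c .$$
Since $U_\infty=0$ on $B_n$, in all cases $\Pr(B_n\mid\mathcal F_n)\le1-c_0$, with $c_0>0$ independent of $n$.

For $n\ge j$ we have $B_j\subseteq B_n$, so $\Pr(B_j\mid\mathcal F_n)\le1-c_0$. By Lévy's zero-one law, the left side converges to the indicator of $B_j$. Hence $\Pr(B_j)=0$. As $\{L_\infty=0\}=\bigcup_jB_j$, we conclude that $L_\infty>0$ almost surely.

*The limit set is a whole orbit.* We use a standard result (Benaïm, 1999, Propositions 4.1 and 4.2 and Theorem 5.7). For a stochastic approximation with a Lipschitz mean field, bounded martingale noise, our step sizes and almost surely bounded iterates, the set of limit points is almost surely invariant under the ODE.

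Here that set is a nonempty subset of the periodic orbit $\{L=L_\infty\}$, so it is the entire orbit. ∎

## Appendix B. Convergence below the threshold

### B.1 Proof of Theorem 2(a)

Let $P$ be symmetric with spectrum in $[a,b]$, where $a>0$. Since $(P-aI)(bI-P)\succeq0$,
$$(a+b)\langle x,Px\rangle\ge\|Px\|^2+ab\|x\|^2\ge2\sqrt{ab}\,\|x\|\,\|Px\| .$$
So the angle between $x$ and $Px$ is at most $\phi(b/a)$, where
$$\cos\phi(t)=\frac{2\sqrt t}{1+t},\qquad \sin\phi(t)=\frac{t-1}{t+1}.$$

If $G\ne0$, the triangle inequality for angles shows that $DG$ and $KG$ meet at an angle of at most $\phi(1/\rho)+\phi(\kappa)$. The cosine of this sum is $\delta$, which is positive for $\kappa<\kappa^*$ and zero for $\kappa=\kappa^*$. By (4),
$$\frac{dJ_\gamma}{dt}\ge\delta\,\|DG\|\,\|KG\|\ge\delta\rho\lambda\|G\|^2 .$$
Solutions exist for all time because the field in (2) is bounded. The return is bounded and nondecreasing, so it converges. ∎

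### B.2 Proof of Theorem 2(b)

*The ODE.* Now $\delta>0$, so $\int_0^\infty\|G\|^2dt<\infty$. The integrand has a bounded time derivative, and hence $G\to0$.

*The sampled algorithm.* We use Proposition 3 of Bertsekas and Tsitsiklis (2000) in the following form. Let $F$ be bounded with Lipschitz gradient, and let $\theta_{k+1}=\theta_k+\alpha_k(v_k+w_k)$. Suppose that the $w_k$ are bounded martingale differences. Suppose also that the $v_k$ are bounded, are determined by the past, and satisfy $\langle\nabla F(\theta_k),v_k\rangle\ge c\|\nabla F(\theta_k)\|^2$ for some $c>0$. Then almost surely $F(\theta_k)$ converges and $\nabla F(\theta_k)\to0$.

Take $F=J_\gamma\circ f$ and $v_k=\nabla f^\top G$. The calculation in B.1 and equation (3) give
$$\langle\nabla F,v_k\rangle\ge\delta\rho\lambda\|G\|^2,\qquad \rho\sqrt\lambda\,\|G\|\le\|\nabla F\|\le\sup_\theta\|\nabla f\|\cdot\|G\| .$$
So the hypotheses hold, $J_\gamma$ converges, and $G\to0$.

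*The distribution over episodes.* Let $\bar\pi$ be a limit point of the policies. By continuity, $\mu^{\bar\pi}(s)\bar\pi(a|s)A^{\bar\pi}(s,a)=0$ for all $s,a$.

Let $\pi'$ be any deterministic policy that uses only actions in the support of $\bar\pi$. Every state it reaches is also reached by $\bar\pi$. The performance difference identity (Kakade and Langford, 2002) then gives
$$J_\gamma(\pi')-J_\gamma(\bar\pi)=\sum_s\mu_\gamma^{\pi'}(s)\,A^{\bar\pi}(s,\pi'(s))=0 .$$

Thus all such $\pi'$, over all limit points $\bar\pi$, have the same return. In a tie-free MDP they share one distribution over episodes. At any state visited under that distribution, $\bar\pi$ can support only one action, since two choices would give different distributions. So every limit point induces this same distribution, and compactness gives convergence. ∎

## Appendix C. Construction above the threshold

If $\kappa>\kappa^*$, then $c(\kappa)<\frac{1-\rho}{1+\rho}$. Theorem 3 therefore follows from Lemma 1 with $c=c(\kappa)$ and Lemma 2.

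### C.1 Proof of Lemma 1

**Constants.** Choose positive integers $n,n'$ such that
$$c_1:=\frac{1-\rho}{\sqrt{(n+n')(1/n'+\rho^2/n)}}>c .$$
This is possible because $c_1\to\frac{1-\rho}{1+\rho}$ as $n/n'\to\rho$. Since $c_1<1$, we can also choose $\ell_0>0$ with $\ell_0^2/(1+\ell_0^2)\ge c_1$.

Let $M$ be a large integer. The symbols $O$ and $o$ refer to $M\to\infty$ and are uniform along the curve. Write $\sigma(x)=1/(1+e^{-x})$.

**The MDP.** There are three blocks and two actions, $0$ and $1$. An episode picks a block and starts at a uniformly random *entry* state of that block.

At an entry state, action $0$ ends the episode. Action $1$ leads through a corridor of $H-2$ states, where actions have no effect, to a uniformly random *exit* state of the same block. The action taken there, at time $H-1$, ends the episode and gives the only reward. With $\omega=1/(2+M^{-3})$, the blocks are as follows.

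| Block | Probability | Entry states | Exit states | Exit reward for actions $1$, $0$ |
|---|---|---|---|---|
| 1 and 2 | $\omega$ each | $nM^4$ | $n'M^4$ | $1$, $0$ |
| 3 | $\omega M^{-3}$ | $M^8$ | $1$ | $1$, $-1$ |

**The field.** Give every entry state of block $i$ the logits $(x_i/2,-x_i/2)$ for actions $(1,0)$. Give every exit state the logits $(y_i/2,-y_i/2)$, and give the corridors zero logits.

Consider a block with probability $P$, with $m$ entry states and $m'$ exit states, and with mean exit reward $R(y)$. Then $G(s,1)=-G(s,0)$ equals
$$\frac Pm\,\rho\,\sigma'(x)R(y)\ \text{ at an entry state},\qquad \frac P{m'}\,\sigma(x)R'(y)\ \text{ at an exit state},$$
and it vanishes in the corridor.

There are six groups of entry or exit states. For group $j$, let $E_j\in\mathbb R^N$ be the unit vector proportional to $(1,-1)$ on each of its states and zero elsewhere. These vectors are orthonormal, and
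$$z=\frac{M^2}{\sqrt2}\sum_j\zeta_jE_j,\qquad G(z)=\frac{\sqrt2\,\omega}{M^2}\sum_jg_jE_j,$$
where
$$\zeta=\left(\sqrt n\,x_1,\ \sqrt{n'}\,y_1,\ \sqrt n\,x_2,\ \sqrt{n'}\,y_2,\ M^2x_3,\ M^{-2}y_3\right)$$
and
$$\begin{aligned}
g_{2i-1}&=\frac{\rho\,\sigma'(x_i)\sigma(y_i)}{\sqrt n}, & g_{2i}&=\frac{\sigma(x_i)\sigma'(y_i)}{\sqrt{n'}}\qquad(i=1,2),\\
g_5&=\rho M^{-5}\sigma'(x_3)\big(2\sigma(y_3)-1\big), & g_6&=2M^{-1}\sigma(x_3)\sigma'(y_3).
\end{aligned}\tag{6}$$
It suffices to find a closed curve $\zeta$ along which the cosine between $\zeta'$ and $g$ exceeds $c$.

**Motion of blocks 1 and 2.** Start from $(x_1,y_1;x_2,y_2)=(M,-M;M,M)$ and follow two stages.

- *Exchange.* Move along $(M,\tau;-\tau,M)$ as $\tau$ goes from $-M$ to $M$.
- *Reset.* Hold block 1 at $(M,M)$. Move block 2 along straight segments from $(-M,M)$ to $(-M,-M)$ and then to $(M,-M)$.

The two blocks have now swapped their initial positions. Repeating both stages with their roles swapped closes the path. Traverse it so that $v=(\zeta_1',\dots,\zeta_4')$ is a unit vector. This takes total time $O(M)$.

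Along this path, (6) gives
$$(g_1,\dots,g_4)=b\,u+O(e^{-M})\tag{7}$$
for a scalar $b\ge0$ and a unit vector $u$, which we now specify.

During a reset, each of these four coordinates contains a factor $\sigma'(M)$ or $\sigma(-M)$. We take $b=0$ there. During the first exchange, we take
$$b=\sigma(M)\sigma'(\tau)\sqrt{1/n'+\rho^2/n},\qquad u\propto\left(0,\ \frac1{\sqrt{n'}},\ \frac\rho{\sqrt n},\ 0\right).$$
In this stage $v\propto(0,\sqrt{n'},-\sqrt n,0)$, so $\langle u,v\rangle=c_1$. The second exchange is symmetric.

**Motion of block 3.** This block keeps the velocity aligned with the field when $b$ is small. Put
$$\eta=\rho M^{-5}/4,\qquad \ell=\min(\ell_0,\ \eta/b),$$
with $\ell=\ell_0$ when $b=0$. Call the parts of the two exchanges with $|\tau|\le1$ the *windows*. Start from $(x_3,y_3)=(0,-M)$ and move as follows.

- In the first window, move $y_3$ at constant speed from $-M$ to $M$. In the second, move it back. Hold $x_3$ fixed in both.
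- Outside the windows, hold $y_3=\pm M$ fixed and set $\zeta_5'=\pm\ell$, with the same sign as $y_3$.

The two arcs between the windows have the same profile of $b$ and opposite signs of $y_3$. Their displacements in $\zeta_5$ cancel, so the full curve is closed. Moreover $\zeta_5=O(M)$, so $x_3=O(1/M)$ throughout.

**The angle.** In a window, $b$ is bounded below by a positive constant, while
$$g=(bu,0,0)+O(1/M),\qquad \zeta'=(v,0,0)+O(1/M).$$
The cosine is therefore $c_1+o(1)$.

Outside the windows, $\zeta'=(v,\pm\ell,0)$. We also have $g_5=\pm\eta(1+o(1))$ and $g_6=O(e^{-M})$. Together with (7), this gives
$$g=g^\circ+o(\eta),\qquad g^\circ:=(bu,\pm\eta,0).$$
Since $\|g^\circ\|\ge\eta$, replacing $g$ by $g^\circ$ changes the cosine by $o(1)$. The cosine between $\zeta'$ and $g^\circ$ is
$$\frac{bc_1+\eta\ell}{\sqrt{b^2+\eta^2}\,\sqrt{1+\ell^2}} .$$
There are two cases.

- If $\ell=\eta/b$, it equals $(b^2c_1+\eta^2)/(b^2+\eta^2)\ge c_1$.
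- Otherwise $\ell=\ell_0$ and $b\le\eta/\ell_0$, so it is at least $\ell_0^2/(1+\ell_0^2)\ge c_1$.

So for large $M$, the field is nonzero on the curve and the cosine is at least some $c_2>c$ on every smooth piece.

**The return.** Along the curve,
$$J_1=\omega\big(\sigma(x_1)\sigma(y_1)+\sigma(x_2)\sigma(y_2)\big)+O(M^{-3}).$$
The sum in parentheses equals $\sigma(M)$ during an exchange and $1+O(e^{-M})$ during a reset. Thus $J_1=\frac12+o(1)$, while its optimal value is $1$. Also $J_\gamma=\gamma^{H-1}J_1$. Fix $M$ large enough that the angle bound holds and $J_1<\frac23$ on the curve.

**Smoothing and perturbing.** Convolve the curve in time with a narrow nonnegative smooth kernel. The new velocity is an average of nearby old velocities, and $g/\|g\|$ is uniformly continuous near the curve. So, for a narrow enough kernel, the inner product of the new velocity with $g/\|g\|$ exceeds $c$ times the average old speed. That average is at least $1$ and at least the new speed. The smoothed curve is therefore a $c$-loop, and it still has $J_1<\frac23$.

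Both the loop condition and the bounds on the returns survive small $C^1$ changes of the curve and small changes of the rewards. By (3), $\nabla J_\gamma\ne0$ on the curve. If $J_\gamma$ happens to be constant on it, displace a short arc slightly along $\nabla J_\gamma$. Both returns are then nonconstant. Finally, an arbitrarily small change of the rewards makes the MDP tie-free and preserves all these properties. ∎

### C.2 Proof of Lemma 2

**A helix that follows the loop.** By compactness, there is $\kappa_0\in(1,\kappa)$ such that $Z$ is a $c(\kappa_0)$-loop. Along the curve, write
$$g=G(Z),\qquad v=\sqrt{\kappa_0}\,\|g\|\,\frac{Z'}{\|Z'\|}.$$
The loop condition gives $\langle v,g\rangle\ge\frac{2\kappa_0}{\kappa_0+1}\|g\|^2$. Hence
$$\langle v-g,g\rangle\ge\frac{\kappa_0-1}{\kappa_0+1}\|g\|^2>0,\qquad \|v-g\|^2\le\frac{(\kappa_0-1)^2}{\kappa_0+1}\|g\|^2 .$$
Define
$$\nu=\sqrt{\langle v-g,g\rangle},\qquad p=\frac{v-g}{\nu},\qquad q=\frac g\nu,\qquad h=\frac{g}{\|g\|^2}.$$
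Then $\|p\|^2\le\kappa_0-1$, $\langle p,g\rangle=\nu$ and $\langle h,g\rangle=1$.

These quantities do not depend on the speed at which $Z$ is traversed. We may therefore parametrize $Z$ periodically by $w\in\mathbb R$ so that $Z'(w)=v/\nu=p+q$.

For $\theta=(u,w)\in\mathbb R^N\times\mathbb R$, set
$$\xi=u-\int_0^wq(t)\,dt,\qquad f_0(u,w)=Z(w)+\xi .$$
Then $\nabla f_0=[\,I\ \ p(w)\,]$. Its kernel $I+pp^\top$ has spectrum in $[1,\kappa_0]$ at every $\theta$.

**The approximator.** Let
$$B(w)=(I-qp^\top)\nabla G(Z(w)),\qquad \Lambda=2+\max_w\|B(w)\|,$$
and define
$$f=f_0-\psi(\xi)\,h(w),\qquad \psi(\xi)=\frac{\Lambda\varepsilon^2}{2}\left(1-e^{-\|\xi\|^2/\varepsilon^2}\right).$$
Everywhere $|\psi|\le\Lambda\varepsilon^2/2$ and $\|\nabla\psi\|\le\Lambda\varepsilon$. So $\nabla f\to\nabla f_0$ uniformly as $\varepsilon\to0$. For fixed $\varepsilon$, periodicity shows that the first and second derivatives of $f$ are bounded.

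Fix $\varepsilon$ so small that $f$ is $\kappa$-conditioned and that, for each $w$, the map $u\mapsto f(u,w)$ is the identity plus a contraction. The second property makes $f$ surjective.

**The expected dynamics.** Write $\hat G=G(f(\theta))$. Equation (2) reads
$$\dot u=\hat G-\langle h,\hat G\rangle\nabla\psi,\qquad
\dot w=\langle p,\hat G\rangle+\langle h,\hat G\rangle\langle q,\nabla\psi\rangle-\psi\,\langle h',\hat G\rangle .$$
Since $\dot\xi=\dot u-q\dot w$,
$$\dot\xi=(I-qp^\top)\hat G-\langle h,\hat G\rangle(I+qq^\top)\nabla\psi+\psi\,\langle h',\hat G\rangle\,q .$$

As $\xi\to0$, uniformly in $w$,
$$\hat G=g+\nabla G(Z)\xi+O(\|\xi\|^2),\qquad \nabla\psi=\Lambda\xi+O(\|\xi\|^3),\qquad \psi=O(\|\xi\|^2).$$
Also $(I-qp^\top)g=g-q\nu=0$. Therefore
$$\dot\xi=\big(B(w)-\Lambda(I+qq^\top)\big)\xi+O(\|\xi\|^2),\qquad \dot w=\nu(w)+O(\|\xi\|).$$

By the choice of $\Lambda$, there is $r_0>0$ such that
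$$\langle\xi,\dot\xi\rangle\le-\|\xi\|^2\quad\text{and}\quad\dot w\ge\tfrac12\min\nu>0\qquad\text{whenever }\|\xi\|\le r_0.\tag{8}$$
From the open set $\{\|\xi\|<r_0\}$ we get $\xi\to0$ and $w\to\infty$. Thus $f(\theta)-Z(w)\to0$, and the set of limit points of the logits is all of $Z$. This proves (b).

**The sampled dynamics.** Assume $\sum\alpha_k^2\le1$. Let $W_k=\|\xi(\theta_k)\|^2$, and let $\tau$ be the first $k$ with $W_k>r_0^2$. The increments in (1) are bounded by a constant times $\alpha_k$, and $\xi(\theta)$ has bounded first and second derivatives. By (8) and Taylor's theorem, there is a constant $C$ such that, for $k<\tau$,
$$\mathbb E[W_{k+1}\mid\mathcal F_k]\le W_k-2\alpha_kW_k+C\alpha_k^2 .$$
Hence
$$W_{k\wedge\tau}+2\sum_{j<k\wedge\tau}\alpha_jW_j+C\sum_{j\ge k\wedge\tau}\alpha_j^2$$
is a nonnegative supermartingale. The maximal inequality gives
$$\Pr(\tau<\infty)\le\frac{W_0+C\sum_k\alpha_k^2}{r_0^2},$$
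which is below $\epsilon$ when $W_0$ and $\sum\alpha_k^2$ are small.

On $\{\tau=\infty\}$, supermartingale convergence shows that almost surely $W_k$ converges and $\sum\alpha_kW_k<\infty$. Since $\sum\alpha_k=\infty$, it follows that $W_k\to0$.

On the same event, $w_k$ is the sum of a drift that diverges by (8) and a martingale that is bounded in $L^2$. So $w_k\to\infty$ with increments tending to zero. The set of limit points of $f(\theta_k)$ is therefore all of $Z$, which proves (c). ∎
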